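# Connected, but One Way: Tight Limits of Contrastive Learning for Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen et al. (2022) explain contrastive pre-training for unsupervised domain adaptation (UDA) by a connectivity condition that is symmetric in the source and the target. We show that the benefit of pre-training depends on the direction of adaptation. In their stochastic block model, let $n$ be the number of source inputs per class, $\delta$ the gap between same-class and different-class connectivity across domains, and $\kappa$ the ratio of target to source cluster strength. With the best feature dimension and a regularized linear probe, the target error vanishes if and only if $\delta\gg 1/n+(1-\kappa)_+/\sqrt n$. No algorithm succeeds at $\delta=O(1/n)$, while empirical risk minimization (ERM) and all methods that match marginals need $\delta\gg1/\sqrt n$. Pre-training therefore gives a quadratic saving in sample size when $\kappa\ge1$, and exactly the constant factor $(1-\kappa)^{-2}$ when $\kappa<1$. Adding a vanishing fraction of correctly labeled source data can take it from vanishing error to chance at every feature dimension.

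## 1 Introduction

A classifier trained on photos often fails on sketches. In UDA, the learner tries to avoid this failure using labeled source inputs and unlabeled target inputs. Shen et al. (2022) showed that a simple method works well: pre-train a contrastive encoder on both domains, then fit a classifier on the source.

Their explanation uses a random graph of positive pairs. Inputs from different domains are joined with probability $\alpha$ if they share a class, and with probability $\gamma$ otherwise. With $r$ classes and exactly $r+1$ features, they prove that a ridge probe transfers. For a small gap $\delta=\alpha-\gamma$, their error bound is at best of order $1/(\delta^6n)$, so it needs $\delta\gg n^{-1/6}$. In that range, ERM with augmentations already succeeds. Their separation from ERM and domain adversarial neural networks (DANN) comes from a different, eight-point example, in which some minimizers of those objectives have error $1/3$.

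How much can pre-training gain over these baselines, and when? We answer this question in the block model, allowing the domains to differ in size and in internal connectivity. Define the *cluster strength* of a domain as the expected number of neighbors an input has in its own class, minus the number it has in one other class. Let $\kappa$ be the target's strength divided by the source's.

| Method | Gap needed for vanishing target error |
|---|---|
| Best possible algorithm | $\delta\gg 1/n$ |
| ERM, or the best method based on marginals | $\delta\gg 1/\sqrt n$ |
| Pre-training at the best feature dimension | $\delta\gg 1/n+(1-\kappa)_+/\sqrt n$ |
| Pre-training with at least $2r$ features and a ridge probe | $\delta\gg 1/\sqrt n$ |

Our main result is the lower bound in the third row, with its exact constant (Theorem 1). For $r+1$ or fewer features it holds for every linear head, even one fitted on target labels. For more features it holds for ridge probes with regularization $\eta\gg n^{-1/2}$, and for the improved head of HaoChen et al. (2022).

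The model of Shen et al. has $\kappa=1$, so it lies on the boundary between two regimes. There, their requirement $n\gg\delta^{-6}$ improves to $n\gg\delta^{-1}$ and no further. If the source is 1% larger than the target, the requirement becomes $n\gg\delta^{-2}$.

## 2 Related work

**Connectivity guarantees.** HaoChen et al. (2021) introduced the spectral contrastive loss, and Shen et al. (2022) applied it to UDA. HaoChen et al. (2022) prove transfer on general graphs with a head called preconditioned feature averaging (PFA). They require the analogue of $\alpha/\gamma$ to exceed a large constant, and their bound improves with the feature dimension. We study $\alpha/\gamma\to1$ and prove lower bounds for the heads of both papers. Weak gaps are relevant in practice: the input-space estimates of Shen et al. on DomainNet have $\alpha/\gamma\approx1.09$.

**Limits of pre-training.** Qu and Xie (2024) find that pre-training does not consistently beat ERM, and they give an example with misaligned connectivity. Our instances satisfy all the connectivity inequalities. Garg et al. (2023) show that probes on contrastive features can retain spurious features in a Gaussian model. Njaradi et al. (2026) study the optimal representation size in a high-dimensional model of pre-training and linear probing.

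**Limits of domain invariance.** Zhao et al. (2019) lower-bound the error of invariant representations when the label marginals differ. Our labels are uniform in both domains, and our bound for DANN (Ganin et al., 2016) depends only on the information available to its objective.

**Random graph tools.** Lemma 1 is a short version of known facts about eigenvector expansions (Abbe et al., 2020) and outlying eigenvalues (Knowles and Yin, 2014; O'Rourke et al., 2018). Lemma 5 uses the tilting and Fourier method from degree sequence enumeration (McKay and Wormald, 1990; Barvinok and Hartigan, 2013). We prove both in the form we need.

## 3 Setup

### 3.1 A stochastic block model for UDA

**Data.** There are $r\ge2$ classes. The source $S$ has classes $S_1,\dots,S_r$ of size $n$. The target $T$ is split uniformly at random into classes $T_1,\dots,T_r$ of size $m\asymp n$. Write $y_x$ for the class of $x$, and let $N=r(n+m)$. The symmetric adjacency matrix $A$ has independent Bernoulli entries on and above the diagonal, with these means:

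| | Same class | Different classes |
|---|---|---|
| Both in $S$ | $\rho_S$ | $\beta_S$ |
| Both in $T$ | $\rho_T$ | $\beta_T$ |
| One in each | $\alpha=\gamma+\delta$ | $\gamma$ |

We fix $r$, $\;0<\gamma<\beta_S<\rho_S<1$ and $\gamma<\beta_T<\rho_T<1$. We let $n\to\infty$ with $\delta>0$ and $\delta\to0$. The connectivity inequalities of Shen et al. then hold in both domains. Their model is the case $m=n$, $\rho_S=\rho_T$, $\beta_S=\beta_T$.

**Metrics.** The learner sees $A$, the domains and the source labels. Its error $\mathcal L_{0\text{-}1}$ is the fraction of $T$ that it misclassifies. Define
$$\Lambda_S=n(\rho_S-\beta_S),\qquad \Lambda_T=m(\rho_T-\beta_T),\qquad \kappa=\frac{\Lambda_T}{\Lambda_S},\qquad \sigma^2=\gamma(1-\gamma),\qquad \tau=\frac{\delta\sqrt n}{\sigma}.$$
Both $\kappa$ and $\tau$ may vary with $n$. For $Z\sim\mathcal N(0,I_r)$, let
$$\mathcal E(z)=\Pr\Big[z+Z_1<\max_{c\ge2}Z_c\Big].$$
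This is the Bayes error for recovering a uniform class $Y$ from $ze_Y+Z$. It is positive for every finite $z\ge 0$, and $\mathcal E(0)=1-1/r$ is chance. We write $a\gg b$ for $a/b\to\infty$. Limits and $O(\cdot)$, $o(\cdot)$ bounds on random quantities hold in probability.

### 3.2 Methods

Let $\mathcal C=\{v\in\mathbb R^r:\sum_cv_c=0\}$ be the space of class contrasts. For a classifier with an $N\times r$ score matrix, let $f[v]\in\mathbb R^N$ be that matrix applied to $v\in\mathcal C$. Class $c$ beats class $c'$ at $x$ when $f[e_c-e_{c'}](x)>0$, and ties go to the smaller index. Let $V_S,V_T\in\mathbb R^{N\times r}$ have columns $\mathbf 1_{S_c}/\sqrt n$ and $\mathbf 1_{T_c}/\sqrt m$. Let $\Pi_S$ be the coordinate projection onto $S$.

**Contrastive pre-training.** As in Shen et al., an encoder $\phi$ with $k$ features minimizes
$$-2\,\mathbb E\big[\phi(x)^\top\phi(x^+)\big]+\mathbb E\big[(\phi(x)^\top\phi(x'))^2\big].$$
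The pair $(x,x^+)$ has probability $A_{xx^+}/|A|$, where $|A|$ is the sum of the entries of $A$. In the second term, $x$ and $x'$ are independent and uniform. The Gram matrix of a minimizer is $(N^2/|A|)A_k$, where $A_k$ keeps the $k$ largest positive eigenvalues of $A$, or all of them if there are fewer. Up to positive factors, the two heads are
$$f_{\rm ridge}[v]=A_k(\Pi_SA_k\Pi_S+\xi I)^{-1}V_Sv,\qquad f_{\rm PFA}[v]=A_k^pV_Sv.\tag{1}$$
The first is the squared-loss probe of Shen et al. with regularization $\eta$, where $\xi=\eta|S||A|/N^2\asymp\eta n$. The second is PFA with integer power $p\ge1$, applied to the same features.

We call a head **admissible** if it is one of the following:

- any linear head, when $k\le r+1$;
- PFA with any power;
- a ridge probe with $\eta\ge\eta_n$, for an arbitrary fixed sequence $\eta_n\gg n^{-1/2}$.

For comparison, the error bound of Shen et al. cannot vanish unless $\eta\gg n^{-1/4}$.

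**ERM and marginal methods.** The block model specifies only positive pairs, so the baselines use the positive partner of an input as its augmentation. ERM minimizes $\sum_{x\in S}\sum_{x'}A_{xx'}\ell(f(x'),y_x)$. For squared or cross-entropy loss, the result is the plurality vote of source neighbors:
$$f_{\rm ERM}[v]=AV_Sv.$$
DANN adds a domain loss, summed over all positive pairs, for predicting the domain of $x$ from the features of $x'$. Both objectives depend on the graph only through the number of neighbors that each input has in each of $S_1,\dots,S_r$ and $T$. A **marginal method** is any randomized rule that uses only these counts, the domains and the source labels.

## 4 Intuitions and Analysis

### 4.1 Simple example

We begin with an informal calculation for two classes. On the source and target class contrasts, $\mathbb EA$ acts as
$$D_1=\begin{pmatrix}\Lambda_S&t\\ t&\Lambda_T\end{pmatrix},\qquad t=\delta\sqrt{nm}.\tag{2}$$
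With three features, two describe the domains, and the third follows the top eigenvector $(\cos\theta,\sin\theta)$ of $D_1$. By the eigenvector equation, the third feature at a target input is roughly proportional to
$$\cos\theta\cdot\frac{\text{signed count of source neighbors}}{\sqrt n}+\sin\theta\cdot\frac{\text{signed count of target neighbors}}{\sqrt m}.$$
Both fractions have noise of order one. The first is the ERM score, with mean $\pm\delta\sqrt n$. The second has mean of order $\sqrt n$.

**A stronger target.** If $\kappa\ge1$, then $\sin\theta\ge1/\sqrt2$, and the second term dominates. The edges between domains only have to determine its sign, and about $n^2$ of them contribute to that single decision. A gap $\delta\gg1/n$ suffices.

**A stronger source.** If $\kappa<1$, then $\theta\approx t/(\Lambda_S-\Lambda_T)$. The mean of the feature becomes
$$\pm\delta\sqrt n\Big(1+\frac{\kappa}{1-\kappa}\Big)=\pm\frac{\delta\sqrt n}{1-\kappa}.$$
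The noise is that of ERM, so the gain is only a constant factor.

**A fourth feature.** With four features, the source label vector lies almost entirely in the span of the features. Then $A_kV_S\approx AV_S$, and the probe reproduces ERM.

### 4.2 Limits in the multi-class stochastic block model

Our main result shows that no feature dimension improves on the factor $1/(1-\kappa)$.

**Theorem 1 (Lower bound for a stronger source).** *Suppose $1-\kappa\gg n^{-1/2}$ and $\tau/(1-\kappa)\to\tau^*<\infty$. For every feature dimension and every admissible head,*
$$\mathcal L_{0\text{-}1}\ \ge\ \mathcal E(\tau^*)-o(1).$$
*This holds even if the dimension and the admissible head are selected using the target labels. With $k=r+1$, the ridge probe with $\eta\ge\eta_n$ has $\mathcal L_{0\text{-}1}\to\mathcal E(\tau^*)$.*

For fixed $\kappa<1$, the best tuned method thus has the error that ERM has with $n/(1-\kappa)^2$ source inputs per class.

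**Proof sketch.** On the target, every admissible score is close to an affine function of a Gaussian observation with mean $\tau^*Me_{y_x}$. The matrix $M$ depends on the graph and the head, but it is always a contraction. The first $r+1$ features give $M=I$, and further features can only subtract from it. Such an observation can be simulated from $\tau^*e_{y_x}+Z$, whose Bayes error is $\mathcal E(\tau^*)$. The full proof is in Appendices A.1–A.3.

The next two results locate the threshold. They are proved in Appendix A.4.

**Theorem 2 (Matching upper bound).** *Let $k=r+1$, and suppose*
$$\delta\ \gg\ \frac1n+\frac{(1-\kappa)_+}{\sqrt n}.\tag{3}$$
*Then the ridge probe with $\eta\gg n^{-1/2}$ has $\mathcal L_{0\text{-}1}\to0$. If $\kappa\ge1$, then $\eta\gg1/n$ suffices, which includes the choice $\eta\asymp\delta$ of Shen et al.*

**Proposition 3 (Lower bound for all algorithms).** *Every algorithm satisfies*
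$$\mathbb E\,\mathcal L_{0\text{-}1}\ \ge\ \Big(1-\frac1r\Big)^2\exp\Big(-\frac{rnm\delta^2}{\alpha(1-\alpha)}\Big).$$

**Corollary 4.** *Some sequence of dimensions and admissible heads, chosen without target labels, has vanishing target error if and only if (3) holds.*

*Proof.* Theorem 2 gives sufficiency. If (3) fails, the ratio of its two sides is bounded along a subsequence. If $n\delta$ is bounded along a further subsequence, apply Proposition 3. Otherwise $n\delta\to\infty$ and $\delta=O((1-\kappa)_+/\sqrt n)$. These imply $1-\kappa\gg n^{-1/2}$, so Theorem 1 applies along a further subsequence. ∎

Even in the favorable direction, the ridge probe needs a narrow encoder.

**Theorem 5 (Wide encoders reproduce ERM).** *Let $\kappa$ be arbitrary, $k\ge2r$, $\eta\ge\eta_n$ and $\tau\to\tau_0<\infty$. The ridge probe and ERM agree on a $1-o(1)$ fraction of the target. Both have $\mathcal L_{0\text{-}1}\to\mathcal E(\tau_0)$.*

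The proof is in Appendix A.3.

### 4.3 How far ERM and DANN can fall behind

In this model, matching marginals cannot improve on ERM.

**Theorem 6 (Lower bound for marginal methods).** *Suppose $\rho_T\le1/2$ and $\tau\to\tau_0<\infty$. Every marginal method has $\mathcal L_{0\text{-}1}\ge\mathcal E(\tau_0)-o(1)$.*

The proof is in Appendix A.5. The bound covers DANN with any tradeoff parameter, and with any rule that picks a solution from its objective.

**Example.** Take $\rho_S=\rho_T=1/2$, $\;\beta_S=\beta_T=1/4$, $\;\gamma=1/8$ and $\delta=m^{-0.9}$.

1. Let $n=m$, which is the model of Shen et al. Pre-training with $r+1$ features has error tending to $0$. No marginal method beats chance.
2. Keep that graph and use at least $2r$ features. The ridge probe with $\eta\ge\eta_n$ falls to chance.
3. Add $\lceil m^{0.7}\rceil$ correctly labeled source inputs to each class. Now $1-\kappa\asymp m^{-0.3}$ and $\tau^*=0$. No feature dimension and no admissible head beats chance.

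**A remedy.** Discarding source inputs at random, equally from each class, until $\kappa\ge1$ gives another instance of the model. By Theorem 2, this restores the optimal threshold $\delta\gg1/n$.

Unequal degrees are not needed for the failure. If $m=n$, $\beta_S<\beta_T$ and $\rho_S+(r-1)\beta_S=\rho_T+(r-1)\beta_T$, then all expected degrees are equal and $\kappa<1$.

## 5 Direction of transfer on real datasets

We ran no new experiments, but the DomainNet tables of Shen et al. allow a qualitative check. Their input-space estimates of across-class connectivity are 24.49 for Real, 33.71 for Painting, 35.20 for Clipart and 38.12 for Sketch. Lower values indicate better separated classes. The table gives the accuracy of the contrastive method SwAV minus that of ERM with strong augmentations, in percentage points.

| Less separated → more separated | Gain | Gain in the reverse direction |
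|---|---:|---:|
| Sketch → Real | 19.01 | 1.45 |
| Clipart → Real | 29.20 | 3.52 |
| Painting → Real | 21.49 | 6.08 |
| Sketch → Painting | 0.34 | 0.17 |
| Clipart → Painting | 8.73 | −2.35 |
| Sketch → Clipart | −4.09 | 3.12 |

The mean gain is 23.2 points into Real and 3.7 points out of it. Among the other three domains, whose estimates are close, the pattern is mixed. Hossain et al. (2026) report the same preferred direction for UDA on chest radiographs. These observations are consistent with the theory but do not test it. SwAV uses a different loss, the encoder was fine-tuned, and the domains differ in other ways.

## 6 Conclusion

In the block model, contrastive pre-training reaches the information-theoretic threshold when the target is at least as strongly clustered as the source and the encoder has $r+1$ features. When the source is stronger by a constant factor, it saves only a constant factor over ERM.

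Our results concern dense graphs, two domains, a fixed number of classes, and the spectral loss with uniform negatives. The lower bounds for pre-training do not cover fine-tuning of the encoder. They also do not cover ridge probes that have both $k>r+1$ and $\eta=O(n^{-1/2})$.

## Appendix A. Additional details for Section 4

Norms are Euclidean or operator norms, and $\|f\|_T$ is the root mean square of $f$ over $T$. In the spectral arguments we condition on the target labels. The estimates are uniform in $k$, in $p$, in $\eta$ over its stated range, and in the vectors to which they are applied.

### A.1 The top eigenspace

Let $V=(V_S,V_T)$ and $W=A-\mathbb EA$. Then $\mathbb EA=V\bar HV^\top$, where $\bar H$ acts on $\mathbb R^r\times\mathbb R^r$. On pairs of contrasts it acts as the matrix $D_1$ in (2). On pairs of constant vectors it acts as
$$D_0=D_1+r\begin{pmatrix}n\beta_S&\gamma\sqrt{nm}\\ \gamma\sqrt{nm}&m\beta_T\end{pmatrix}\succeq D_1+\Omega(n)I,$$
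where we used $\beta_S,\beta_T>\gamma$.

Let $\Lambda_+>\Lambda_-$ be the eigenvalues of $D_1$, and let $\Delta=\Lambda_+-\Lambda_-$. The top eigenvector of $D_1$ is $(\cos\theta,\sin\theta)$, where $\theta\in(0,\pi/2)$ and
$$\sin2\theta=2t/\Delta,\qquad \cos2\theta=(\Lambda_S-\Lambda_T)/\Delta.\tag{4}$$
Since $t=o(n)$, all eigenvalues of $\bar H$ are positive and of order $n$. The smallest is $\Lambda_-$, with eigenspace $\{(-\sin\theta\,v,\cos\theta\,v):v\in\mathcal C\}$. Since $\Delta=O(n)$, it is separated from the other eigenvalues by $\Omega(\Delta)$. Let $\bar K$ project onto the orthogonal complement of this eigenspace, which has dimension $r+1$.

**Lemma 1.** *All but the top $2r$ eigenvalues of $A$ are $O(\sqrt n)$ in absolute value. The top $2r$ eigenspace has an orthonormal basis $U$ such that, with $H=U^\top AU$,*
$$V^\top U=I+O(1/n),\qquad H=\bar H+O(1),\qquad U=V+WV\bar H^{-1}+O(1/n).$$
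*In particular, $U=V+O(n^{-1/2})$. If $\Delta\to\infty$, the projector $K$ onto the top $r+1$ eigenvectors of $H$ satisfies $K=\bar K+O(1/\Delta)$.*

*Proof.* A dense graph with independent edges has $\|W\|=O(\sqrt n)$ (Lei and Rinaldo, 2015, Theorem 5.2). The entries of $V^\top WV$ are centered and have bounded variance, so $V^\top WV=O(1)$. Weyl's inequality gives the first claim.

Let $P$ project onto the top $2r$ eigenspace. From $(I-P)V\bar H=(I-P)(A-W)V$ we get $(I-P)V=O(n^{-1/2})$. Hence $V^\top PV=I+O(1/n)$. Set $U=PV(V^\top PV)^{-1/2}$. Then $V^\top U=I+O(1/n)$ and $U=V+O(n^{-1/2})$, so
$$UH=AU=V\bar HV^\top U+WU=V\bar H+WV+O(1).$$
Multiplying by $V^\top$ gives $H=\bar H+O(1)$. Substituting this on the left and multiplying by $\bar H^{-1}$ gives the expansion of $U$.

By the theorem of Davis and Kahan (1970), a spectral projector moves by at most a constant times the norm of the perturbation divided by the eigengap. Applied to $H$ and $\bar H$, this gives the last claim. ∎

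### A.2 Reduction to a Gaussian observation

For $x\in T$, let $g_x\in\mathbb R^r$ be row $x$ of $WV_S/\sigma$. Let $\mathbf d_x=\sum_{x'\in T}A_{xx'}$. Its mean $\bar d$ and variance $s^2\asymp n$ do not depend on $x$ or on the labels. Put $g'_x=(\mathbf d_x-\bar d)/s$. For an affine function $\ell$, let $|\ell|$ be the norm of its coefficient vector, including the constant term.

**Lemma 2.** *Fix $z\ge0$. Let $M$ be a random $r\times r$ matrix with $\|M\|\le1$, and put $\zeta_x=(g_x+zMe_{y_x},\,g'_x)$. Suppose a random linear map $v\mapsto\ell_v$, from $\mathcal C$ to affine functions, satisfies*
$$\|f[v]-\ell_v(\zeta)\|_T=o(1)\,|\ell_v|.$$
*Then $\mathcal L_{0\text{-}1}\ge\mathcal E(z)-o(1)$. If $\ell_v(\zeta_x)=\langle g_x+ze_{y_x},v\rangle$, then the prediction is $\arg\max_c(g_x+ze_{y_x})_c$ on a $1-o(1)$ fraction of $T$, and $\mathcal L_{0\text{-}1}\to\mathcal E(z)$.*

*Proof.* For $x\ne x'$, the vectors $(g_x,g'_x)$ and $(g_{x'},g'_{x'})$ share only the entry $A_{xx'}$. By the central limit theorem, they converge jointly to independent standard Gaussians. By Chebyshev's inequality, their empirical distribution on each $T_c$ converges weakly, in probability, to $\mathcal N(0,I_{r+1})$.

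Weak convergence to an absolutely continuous law is uniform over convex sets (Ranga Rao, 1962). We may therefore replace empirical frequencies by Gaussian probabilities for all convex sets at once, including sets that depend on the data.

The Gaussian probability of $\{|\ell(\zeta)|\le\epsilon|\ell|\}$ tends to zero with $\epsilon$, uniformly over $\ell\ne0$ and over means of norm at most $z$. Together with Markov's inequality, this shows that $f[v]$ and $\ell_v(\zeta)$ have the same sign on a $1-o(1)$ fraction of $T$. If $\ell_v=0$, both vanish on $T$.

Apply this to every $v=e_c-e_{c'}$. The prediction then agrees, on a $1-o(1)$ fraction of $T$, with an affine classifier of $\zeta_x$. That classifier has convex decision regions. So its empirical error is within $o(1)$ of its error on the Gaussian observation $(zMe_Y+Z,\,Z')$.

It remains to compare experiments in the manner of Blackwell (1953). Given $X=ze_Y+Z$ and an independent standard Gaussian $Z''$, the vector $MX+(I-MM^\top)^{1/2}Z''$ has conditional law $\mathcal N(zMe_Y,I)$. The coordinate $Z'$ is independent noise. The error is therefore at least $\mathcal E(z)$. In the special case, the affine classifier is the Bayes rule. ∎

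Under the hypotheses of Theorem 1, equation (4) gives
$$\Delta\gg\sqrt n,\qquad \theta=O(n^{-1/2}),\qquad \frac{\Lambda_S\tan\theta}{\sigma\sqrt m}\to\tau^*.\tag{5}$$
For a symmetric operator $M$ on $\mathcal C$ with $\|M\|\le1$, define
$$\mathcal A_M=\{(u+w,\ u'+\tan\theta\,Mw):u,u'\in\mathbb R\mathbf 1,\ w\in\mathcal C\}.$$
Note that $\mathcal A_I$ is the range of $\bar K$.

**Lemma 3.** *Assume the hypotheses of Theorem 1. Suppose that for some random $M$ as above and some random linear map $v\mapsto a[v]\in\mathcal A_M$,*
$$\|f[v]-Ua[v]\|=o(n^{-1/2})\,\|a[v]\|.$$
*Then $\mathcal L_{0\text{-}1}\ge\mathcal E(\tau^*)-o(1)$. If $a[v]=(v,\tan\theta\,v)$ up to a common positive factor, then $\mathcal L_{0\text{-}1}\to\mathcal E(\tau^*)$.*

*Proof.* Extend $M$ by $M\mathbf 1=0$, and take $a=(u+w,\,u'+\tan\theta\,Mw)$. Let $(\tilde u,\tilde u')=\Lambda_S\bar H^{-1}(u,u')$. This is a pair of constant vectors, with norm comparable to that of $(u,u')$. Since $t=o(n)$ and $\theta=o(1)$,
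$$\Lambda_S\bar H^{-1}a=(\tilde u+w,\ \tilde u')+o(\|a\|).$$
By Lemma 1 and (5), up to an error of $o(\|a\|)$ in $\|\cdot\|_T$, the function $(\Lambda_S/\sigma)\,Ua$ equals
$$x\ \mapsto\ \frac{\Lambda_Su'_1}{\sigma\sqrt m}+\big\langle g_x+\tau^*Me_{y_x},\ \tilde u+w\big\rangle+\frac{s\,\tilde u'_1}{\sigma\sqrt m}\,g'_x.$$
This is an affine function of $\zeta_x$. It depends linearly on $a$, and its coefficient vector has norm $\Omega(\|a\|)$. After multiplication by $\Lambda_S/\sigma$, the assumed error is also $o(\|a\|)$ in $\|\cdot\|_T$. Both claims follow from Lemma 2. ∎

### A.3 Proofs of Theorems 1 and 5

We first reduce the ridge probe to PFA with $p=1$. Let $P_k$ project onto the range of $A_k$.

**Lemma 4.** *If $\xi\gg\sqrt n$ and $(I-P_k)V_S=O(n^{-1/2})$, then*
$$(\Lambda_S+\xi)f_{\rm ridge}[v]=A_kV_Sv+o(\sqrt n)\|v\|.$$

*Proof.* Take $\|v\|=1$. Let $G=\Pi_SA_k\Pi_S\succeq0$ and $B=V_S^\top(\mathbb EA)V_S$. Then $B\succeq\Lambda_SI$ and $Bv=\Lambda_Sv$. Write
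$$GV_S=V_SB+R,\qquad R=\Pi_SWV_S-\Pi_S(A-A_k)V_S.$$
Since $A-A_k=(I-P_k)A(I-P_k)$, we have $R=O(\sqrt n)$ and $V_S^\top R=O(1)$.

Put $w=(G+\xi I)^{-1}Rv$. This vector is supported on $S$, has norm $o(1)$, and satisfies
$$(\Lambda_S+\xi)(G+\xi I)^{-1}V_Sv=V_Sv-w.$$
Multiplying $(G+\xi I)w=Rv$ by $V_S^\top$ gives
$$(B+\xi I)V_S^\top w=V_S^\top Rv-R^\top w=o(\sqrt n).$$
Also $V_T^\top w=0$, so $V^\top w=o(n^{-1/2})$. Therefore
$$\|A_kw\|\le\|Aw\|\le\|\bar H\|\,\|V^\top w\|+\|W\|\,\|w\|=o(\sqrt n).$$
The claim follows from (1). ∎

**Proof of Theorem 5.** For $k\ge2r$, Lemma 1 gives $(I-P_k)V_S=O(n^{-1/2})$ and $A-A_k=O(\sqrt n)$. Hence $(A-A_k)V_S=O(1)$. By Lemma 4, the rescaled ridge score is within $o(\|v\|)$ of $f_{\rm ERM}[v]$ in $\|\cdot\|_T$. On $T$, we have $f_{\rm ERM}[v](x)=\sigma\langle g_x+\tau e_{y_x},v\rangle$. Apply the special case of Lemma 2 to both classifiers. ∎

**Proof of Theorem 1.** We verify the hypothesis of Lemma 3 for each admissible head. By Lemma 1 and (5), $K=\bar K+o(n^{-1/2})$.

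*Step 1: any linear head with $k\le r+1$.* Here $f[v]=Ua$ for some $a$ in the range of $K$ that depends linearly on $v$. Take $M=I$ and $a[v]=\bar Ka$.

*Step 2: a decomposition of PFA for $k\ge r+1$.* Take $\|v\|=1$ and put $b=U^\top V_Sv=(v,0)+O(1/n)$. By (5),
$$Kb=(v,\tan\theta\,v)+o(n^{-1/2}),\qquad (I-K)b=-\tan\theta\,(0,v)+o(n^{-1/2}).\tag{6}$$
Let $\lambda_1\ge\dots\ge\lambda_{2r}$ be the eigenvalues of $H$. Let $K'$ project onto the eigenvectors of $H$, beyond the first $r+1$, that the encoder retains. Define
$$a_+=H^pKb,\qquad a_-=H^pK'b.$$
By (6), $\|a_+\|\ge(1-o(1))\lambda_{r+1}^p$ and $\|a_-\|=O(n^{-1/2})\lambda_{r+2}^p$.

The remaining eigenvalues of $A$ are $O(\sqrt n)$, and $V_Sv$ has a component of norm $O(n^{-1/2})$ along their eigenvectors. For every $p\ge1$, it follows that
$$f_{\rm PFA}[v]=U(\bar Ka_++a_-)+o(n^{-1/2})\|a_+\|.\tag{7}$$

*Step 3: powers $p>\sqrt n$.* We have $\lambda_{r+2}/\lambda_{r+1}\le1-\Omega(\Delta/n)$ and $\Delta\gg\sqrt n$. Hence $a_-=o(n^{-1/2})\|a_+\|$. Take $M=I$ and $a[v]=\bar Ka_+$.

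*Step 4: powers $p\le\sqrt n$.* Write $\bar Ka_+=(u+w,\,u'+\tan\theta\,w)$. We first show that $w$ is close to $\Lambda_+^pv$.

We have $(\bar H-\Lambda_+I)(v,0)=-\Delta(I-\bar K)(v,0)$ and $K(I-\bar K)=O(1/\Delta)$. Since $K$ commutes with $H$,
$$HKb=\Lambda_+Kb+O(1).\tag{8}$$
The ratios $\|H^{j+1}Kb\|/\|H^jKb\|$ are nondecreasing in $j$, by the Cauchy–Schwarz inequality. By (8), they are all at least $\Lambda_+-O(1)$. As $p\le\sqrt n$, this gives
$$\Lambda_+^{p-j}\|H^jKb\|\le(1+o(1))\|a_+\|\qquad(0\le j\le p).\tag{9}$$
Let $\bar K_+$ project onto $\{(\cos\theta\,v',\sin\theta\,v'):v'\in\mathcal C\}$. Then $\bar K_+(H-\Lambda_+I)=O(1)$. Telescoping and using (9),
$$\bar K_+a_+-\Lambda_+^p\bar K_+Kb=\sum_{j=0}^{p-1}\Lambda_+^{p-1-j}\,\bar K_+(H-\Lambda_+I)H^jKb=O(p/n)\|a_+\|.$$
Now $\bar K_+a_+=(w,\tan\theta\,w)$. Using (6), and (9) with $j=0$, we obtain
$$w=\Lambda_+^pv+o(\|a_+\|),\qquad \Lambda_+^p=O(\|a_+\|).\tag{10}$$

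Next we compute $a_-$. Let $Q$ be the compression of $K'$ to the subspace $\{0\}\times\mathcal C$, so that $0\preceq Q\preceq I$. Unit vectors in the range of $K'$ lie within $o(1)$ of this subspace. Hence $K'(0,v)=(0,Qv)+o(1)$. On the range of $K'$, the eigenvalues of $H$ are $\Lambda_-+O(1)$, so their $p$-th powers are $(1+o(1))\Lambda_-^p$. Put $q=(\Lambda_-/\Lambda_+)^p\in[0,1]$. Since $K'b=K'(I-K)b$, equations (6) and (10) give
$$a_-=-\Lambda_-^p\big[\tan\theta\,(0,Qv)+o(n^{-1/2})\big]=-\tan\theta\,(0,qQw)+o(n^{-1/2})\|a_+\|.$$
Take $M=I-qQ$ and $a[v]=(u+w,\,u'+\tan\theta\,Mw)$. Then $0\preceq M\preceq I$, the map $a[\cdot]$ is linear, and $\|a[v]\|=(1+o(1))\|a_+\|$. By (7), Lemma 3 applies.

*Step 5: ridge probes with $k\ge r+1$.* Since $P_k\succeq UKU^\top$,
$$\|(I-P_k)V_S\|\le O(n^{-1/2})+\sin\theta+O(1/\Delta)=O(n^{-1/2}).$$
By Lemma 4, the rescaled ridge score differs from PFA with $p=1$ by $o(\sqrt n)$. For $p=1$ we have $\|a[v]\|=\Omega(n)$, so the choice in Step 4 still works.

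*Step 6: tightness.* If $k=r+1$ and $p=1$, then $a_-=0$. By (6) and (8), $a_+=\Lambda_+[(v,\tan\theta\,v)+o(n^{-1/2})]$. By Step 5 and the special case of Lemma 3, the ridge probe has error tending to $\mathcal E(\tau^*)$.

All these estimates are uniform over the dimension and the head, and Lemma 3 allows $M$ and $a[\cdot]$ to depend on the data. The selection may therefore use the target labels. ∎

### A.4 Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** Condition (3) gives $t\to\infty$, and hence $\Delta\to\infty$. If $\kappa\ge1$, then $\sin\theta\ge1/\sqrt2$. Otherwise
$$\sin\theta\ge \frac t\Delta\ge \frac{t}{\Lambda_S(1-\kappa)+2t}.$$
In both cases, the hypotheses and (4) imply
$$n^{-1/2}+\xi^{-1}=o(\sin\theta),\qquad \frac1\Delta=\frac{\sin\theta\cos\theta}{t}=o(\sin\theta\cos\theta).\tag{11}$$

Let $\bar{\mathbf 1}=\mathbf 1/\sqrt r$. Define an isometry from $\mathbb R^2\times\mathcal C$ onto the range of $\bar K$ by
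$$\bar J(b_1,b_2,w)=(b_1\bar{\mathbf 1}+\cos\theta\,w,\ \ b_2\bar{\mathbf 1}+\sin\theta\,w).$$
Then $J=K\bar J=\bar J+O(1/\Delta)$ is a bijection onto the range of $K$. The ridge score is $UJb$, where $b$ minimizes
$$\|\Pi_SUJb-V_Sv\|^2+\xi\,b^\top J^\top H^{-1}Jb.$$

Split $\Pi_S$ into the orthogonal projectors $V_SV_S^\top$ and $\Pi_S-V_SV_S^\top$. The second annihilates $V$, so its product with $U$ is $O(n^{-1/2})$. The objective is therefore $\|Lb-v\|^2+(\xi/n)\,b^\top\Gamma^{-1}b$, where $L=V_S^\top UJ$ and
$$\Gamma=\Gamma_0+O(1/\Delta+1/\xi)=\Gamma_0+o(\sin\theta),\qquad \Gamma_0=\frac{D_0}{n}\oplus\frac{\Lambda_+}{n}I.$$

Let $C$ be the operator on $\mathbb R^r$ that fixes $\mathbf 1$ and multiplies $\mathcal C$ by $\cos\theta$. By Lemma 1 and (11), $L=C\tilde L$ with $\tilde L=L_0+o(\sin\theta)$, where $L_0(b_1,b_2,w)=b_1\bar{\mathbf 1}+w$. The minimizer is
$$b=\frac1{\cos\theta}\,\Gamma\tilde L^\top\Big(\tilde L\Gamma\tilde L^\top+\frac\xi nC^{-2}\Big)^{-1}v.$$
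The matrix $L_0\Gamma_0L_0^\top$ is bounded below by a positive constant, so the inverse in this formula is $O(1)$. Both $L_0\Gamma_0L_0^\top$ and $C$ act on $\mathcal C$ as scalars. The resolvent identity now shows that, up to a positive factor independent of $v$,
$$b=(0,0,v)+o(\sin\theta)\|v\|.$$

Since $U=V+O(n^{-1/2})$, equation (11) shows that the restriction of the score to $T$ is a positive multiple of $V_Tv+o(\|v\|)$. For $v=e_c-e_{c'}$, the vector $V_Tv$ equals $1/\sqrt m$ on $T_c$. An error of norm $o(1)$ can make only $o(m)$ of these entries nonpositive. ∎

**Proof of Proposition 3.** Let $\mathbb P$ be the joint law of the labels and the graph, and let $\mathbb P_0$ be that law with $\delta=0$. Under $\mathbb P_0$, renaming the target classes does not change the law of the graph. Hence $\mathbb E_0\mathcal L_{0\text{-}1}=1-1/r$.

Given the labels, the two laws differ in $rnm$ independent entries, so
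$$\mathbb E\Big(\frac{d\mathbb P_0}{d\mathbb P}\Big)^2=\Big(1+\frac{\delta^2}{\alpha(1-\alpha)}\Big)^{rnm}.$$
By Cauchy–Schwarz and $\mathcal L_{0\text{-}1}^2\le\mathcal L_{0\text{-}1}$, we have $(1-1/r)^2\le\mathbb E\mathcal L_{0\text{-}1}\cdot\mathbb E(d\mathbb P_0/d\mathbb P)^2$. The claim follows from $1+x\le e^x$. ∎

### A.5 Proof of Theorem 6

A marginal method sees the graph inside $T$ only through the degree vector $\mathbf d$. We show that this vector is almost uninformative. Let $\varphi$ be the probability mass function on $\mathbb Z^T$ proportional to $\exp(-\|d-\bar d\mathbf 1\|^2/2s^2)$. It does not depend on the labels, and its normalizing constant is $e^{o(n)}(2\pi s^2)^{|T|/2}$.

**Lemma 5.** *Suppose $\rho_T\le1/2$. With probability tending to one, the observed degree vector $d$ satisfies*
$$\Pr[\mathbf d=d\mid\text{labels}]\le e^{o(n)}\varphi(d),$$
*where the $o(n)$ term is deterministic.*

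*Proof.* Fix the labels, and let $\Sigma_{xx'}=\operatorname{Var}A_{xx'}$ for $x,x'\in T$. This matrix is constant on blocks and has row sums $s^2$. It is positive semidefinite because $\beta_T<\rho_T\le1/2$.

Put $h=(d-\bar d\mathbf 1)/s^2$. By the Hoeffding and Chebyshev inequalities, with probability tending to one,
$$\|h\|_\infty\le n^{-2/5}\qquad\text{and}\qquad\Big|\sum_{x\in T_c}h_x\Big|\le\log n\ \text{ for all }c.$$
Fix such a $d$. Then $h^\top\Sigma h=O(\log^2n)$.

*Tilting.* Let $\widetilde\Pr$ be the law tilted by $e^{\langle h,\mathbf d\rangle}$. The edges remain independent, and their variances change by factors $1+o(1)$. We have
$$\Pr[\mathbf d=d]=\widetilde\Pr[\mathbf d=d]\cdot\mathbb Ee^{\langle h,\mathbf d-d\rangle}.$$
The edge $\{x,x'\}$ is tilted by $h_x+h_{x'}$. Expanding its cumulant generating function to second order gives
$$\log\mathbb Ee^{\langle h,\mathbf d-d\rangle}=-s^2\|h\|^2+\tfrac12s^2\|h\|^2+\tfrac12h^\top\Sigma h+O(n^{4/5})=-\frac{\|d-\bar d\mathbf 1\|^2}{2s^2}+o(n).$$
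It remains to prove that $\widetilde\Pr[\mathbf d=d]\le e^{o(n)}(2\pi s^2)^{-|T|/2}$.

*Fourier inversion.* The characteristic function at $\psi$ of a Bernoulli variable with variance $\omega$ has modulus at most $e^{-\omega(1-\cos\psi)}$. Hence
$$\widetilde\Pr[\mathbf d=d]\le\int_{[-\pi,\pi]^T}e^{-(1-o(1))\Psi}\frac{d\psi}{(2\pi)^{|T|}},\qquad \Psi=\sum_{x<x'}\Sigma_{xx'}\big(1-\cos(\psi_x+\psi_{x'})\big).$$
We use the identity
$$1-\cos(\psi+\psi')=\tfrac12(\sin\psi+\sin\psi')^2+\tfrac12(\cos\psi-\cos\psi')^2.$$
Let $\mu$ be the mean of $\cos\psi_x$ over $T$. Since $\Sigma\succeq0$ and its entries lie in $[\beta_T(1-\beta_T),1/4]$,
$$\Psi\ge\Big(\frac{s^2}2-\frac14\Big)\sum_x\sin^2\psi_x+\frac{\beta_T(1-\beta_T)|T|}{2}\sum_x(\cos\psi_x-\mu)^2.$$
Shifting every $\psi_x$ by $\pi$ preserves $\Psi$ and negates $\mu$. At the cost of a factor $2$, we may restrict to $\mu\ge0$, where $(\cos\psi_x-\mu)^2\ge\min(\cos\psi_x,0)^2$. For some constant $c_0>0$, the integral is then at most
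$$2\left[\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-(1-o(1))\frac{s^2}{2}\sin^2\psi-c_0n\min(\cos\psi,0)^2\Big)d\psi\right]^{|T|}.$$
The exponent vanishes only at $\psi=0$. By Laplace's method, the bracket equals $(1+o(1))(2\pi s^2)^{-1/2}$. ∎

**Proof of Theorem 6.** Give the method $\mathbf d$ and every edge that touches $S$. These determine all the counts it may use.

Define a reference law $\mathbb Q$ as follows. The target labels are independent and uniform. The edges touching $S$ are drawn from the model given those labels. The vector $\mathbf d$ is drawn independently from $\varphi$.

Independent uniform labels are exactly balanced with probability $n^{-O(1)}$. So Lemma 5 gives, for every event $F$,
$$\mathbb P(F)\le e^{o(n)}\,\mathbb Q(F)+o(1).\tag{12}$$

Under $\mathbb Q$, the target labels are conditionally independent given the method's input. The posterior probability that $y_x=c$ is proportional to
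$$\Big(\frac{\alpha(1-\gamma)}{\gamma(1-\alpha)}\Big)^{\#\{\text{neighbors of }x\text{ in }S_c\}},$$
so the plurality vote is the Bayes rule. Let $\pi_x$ be the largest posterior probability at $x$. The variables $\pi_x$ are independent. By the central limit theorem, their common mean is $1-\mathcal E(\tau_0)+o(1)$.

Given the input and the method's randomness, the predictions are correct independently, with probabilities at most $\pi_x$. Apply Hoeffding's inequality first to the $\pi_x$ and then to these indicators. For every $\epsilon>0$,
$$\mathbb Q\big[\mathcal L_{0\text{-}1}<\mathcal E(\tau_0)-\epsilon\big]\le e^{-\Omega(n)}.$$
By (12), the same event has probability $o(1)$ under $\mathbb P$. ∎
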